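# Greedy Algorithms for Classification – Exact Rates under Oracle Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a risk bound for boosting falls short of the minimax rate, the fault may lie with the analysis, the tuning, or the algorithm. We separate these causes for the greedy algorithm of Mannor, Meir and Zhang with the squared loss, by letting an oracle choose both the regularization parameter and the stopping time below the interpolation scale. With half-spaces in $\mathbb R^d$ as base classifiers, the worst-case excess classification error over Barron's class is of exact order $m^{-(d+1)/(4d+2)}$, where $m$ is the sample size. This is polynomially slower than the minimax rate, and the lower bound already holds for smooth functions of one coordinate. For general base classes and an arbitrary target, we show that once the approximation and estimation terms balance, the error of every iterate is determined by the sum of its coefficients. Over a range of polynomial rates, this characterizes the targets that the algorithm can learn at a given rate.

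## 1. Introduction

Boosting builds a classifier by adding simple hypotheses one at a time. Mannor et al. (2003) analyzed a version with two parameters, a bound $\beta$ on the sum of the coefficients and a stopping time $t$. For the squared loss and conditional probabilities in the class of Barron (1993), they obtained an excess classification error of order $m^{-(d+2)/(4d+6)}$. They compared this with the minimax lower bound $m^{-(d+2)/(4d+4)}$ of Yang (1999). One might expect a finer analysis, a better choice of $\beta$, or early stopping to close the gap.

We ask what the algorithm can achieve when $\beta$ and $t$ are chosen by an oracle who sees the sample and knows the distribution. On Barron's class the answer is $m^{-(d+1)/(4d+2)}$, strictly between the two rates above. Part of the gap therefore comes from the analysis, and the rest belongs to the algorithm. The cause is general: whenever the algorithm spends a total coefficient $w$, it fits as much noise as is possible with that budget, up to constants. For the squared error this yields a converse to the usual upper bounds that applies to each individual target.

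Two difficulties arise. First, an early iterate minimizes no criterion, so arguments about least squares estimators do not apply to it. Second, a poor estimate of the conditional probability can still have the correct sign. To bound the $0-1$ loss from below, we show that the fitted noise covers a fixed fraction of the input space, and that a fixed fraction of it has the wrong sign.

Section 2 gives the setting, the tools and the related work. Section 3 proves deterministic properties of the iterates. Section 4 treats general targets, and Section 5 determines the classification rate. Section 6 lists open questions.

## 2. Background and Preliminary Results

Let $(X_i,Y_i)_{i\le m}$ be independent copies of $(X,Y)$, where $Y\in\{-1,1\}$. Put $\eta(x)=P(Y=1\mid X=x)$, $f_{\rm opt}=2\eta-1$ and $\zeta=Y-f_{\rm opt}(X)$. We write $\hat{\mathbf E}$ and $\hat P$ for sample means and frequencies, and $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the empirical inner product and norm. The norm of $L_2(P_X)$ is $\|\cdot\|$, and $\hat A(f)=\|Y-f\|_m^2$.

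Let $L(f)$ be the error probability of the sign of $f$, with ties counted as $1/2$, and let $L^*$ be the Bayes error. Then

$$\mathbf E\,|f_{\rm opt}|\,I[ff_{\rm opt}<0]\le L(f)-L^*\le \mathbf E|f-f_{\rm opt}|.\tag{1}$$

The letters $c,C$ denote positive constants that may change between occurrences. As usual, suprema are assumed to be measurable.

### 2.1 The Algorithm and Its Weight

Let $\mathcal H$ be a class of $\pm1$-valued functions, closed under negation. Let $\mathcal F$ consist of the measurable functions that agree on each finite set with some member of the convex hull of $\mathcal H$. In particular, $\mathcal F$ contains all mixtures of members of $\mathcal H$. The algorithm of Mannor et al. (2003, Figure 1) starts from $\hat f^0=0$ and sets

$$\hat f^\tau=(1-\alpha_\tau)\hat f^{\tau-1}+\alpha_\tau\beta_\tau h_\tau,$$

where $(\alpha_\tau,\beta_\tau,h_\tau)\in[0,1]\times[0,\beta]\times\mathcal H$ minimizes $\hat A(\hat f^\tau)$. The sum of the coefficients obeys $w_0=0$ and $w_\tau=(1-\alpha_\tau)w_{\tau-1}+\alpha_\tau\beta_\tau$.

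We make two assumptions, with constants $0<\xi<1$ and $K\ge1$. The first is the entropy condition behind the known upper bounds. The second says that its exponent is sharp and that the labels are noisy.

**Assumption 1** *For all finitely supported probability measures $Q$ and all $\varepsilon>0$, the covering numbers satisfy $\log\mathcal N(\varepsilon,\mathcal F,L_2(Q))\le K\varepsilon^{-2\xi}$.*

**Assumption 2** *For every $n$ there are functions $\psi_1,\dots,\psi_n$ with disjoint supports such that $|\psi_j|\le1$, $\mathbf E\zeta^2\psi_j(X)^2\ge1/(Kn)$, and $\sum_j\pm\psi_j\in Kn^{1/(2\xi)}\mathcal F$ for all choices of signs.*

The following lemma is proved in the appendix.

**Lemma 1** *Let $\mathcal H=\{\pm\operatorname{sgn}(v^\top x+z)\}$ on a bounded subset of $\mathbb R^d$. Then Assumption 1 holds with $\xi=d/(d+1)$. So does Assumption 2, provided that $\eta(1-\eta)$ and the density of $X$ are bounded below on some cube. The constant $K$ depends only on the domain, the cube and these lower bounds.*

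**Definition 2** *An* output *is a pair $(\hat f,w)=(\hat f^t,w_t)$ obtained with some $\beta>0$, some $t\ge1$, and any resolution of ties. We also allow $t=\infty$, meaning that $\hat f$ is any minimizer of $\hat A$ over $\beta\mathcal F$ and $w=\beta$. We call $w$ the* weight *and $G=1-\hat A(\hat f)$ the* gain. *An output is* admissible *if $w\le W_m=m^{1/(2\xi)}/\log m$.*

Every output satisfies $\hat f\in w\mathcal F$ and $w\le\beta$. For large $m$, admissibility allows $\beta=O(\sqrt m)$ with any $t$, which covers the values of $\beta$ used by Mannor et al. (2003). Some restriction is necessary. In dimension one, where $m^{1/(2\xi)}=m$, a budget of order $m$ suffices to alter a target of bounded variation at the sample points alone. This produces a minimizer with no excess error.

Monotone sigmoidal ridge functions with limits $\pm1$ have the same closed convex hull on the sample as half-spaces. The case $t=\infty$ therefore covers them too.

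The approximation and estimation terms are

$$a(b)=\inf_{f\in b\mathcal F}\|f-f_{\rm opt}\|,\qquad \delta_m(b)=\left(b^{2\xi}/m\right)^{1/(2+2\xi)}.$$

Note that $\delta_m(W_m)\to0$ and $\delta_m(2b)\le\sqrt2\,\delta_m(b)$. For $\delta=\delta_m(b)$ we have

$$m\delta^2=(b/\delta)^{2\xi}=(mb^2)^{\xi/(1+\xi)},\qquad b^\xi/\sqrt m=\delta^{1+\xi}.\tag{2}$$

### 2.2 Technical Tools

Only Assumption 1 is used in this subsection. Let $\Phi(x,\cdot)$ take values in $[0,1]$ and have Lipschitz constant $1/\rho$. Symmetrization and Dudley's entropy bound give

$$\mathbf E\sup_{f\in b\mathcal F}\big|(\hat{\mathbf E}-\mathbf E)\Phi(X,f(X))\big|\le C\big(1+(b/\rho)^\xi\big)/\sqrt m.\tag{3}$$

By the bounded differences inequality, this supremum exceeds its mean by $y$ with probability at most $e^{-2my^2}$.

We also use Theorem 1 of Srebro et al. (2010), specialized to the squared loss with labels $f_{\rm opt}(X)$. The worst-case Rademacher complexity of $b\mathcal F$ is at most $Cb/\sqrt m$. For $b\ge1$ their theorem therefore states that, with probability at least $1-m^{-2}$,

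$$\|f-f_{\rm opt}\|^2\le2\|f-f_{\rm opt}\|_m^2+Cb^2(\log m)^3/m\quad\text{for all }f\in b\mathcal F.\tag{4}$$

Say that a class has *size* $b$ if its entropy in $\|\cdot\|_m$ at every radius $\varepsilon$ is at most $K(b/\varepsilon)^{2\xi}$. Put

$$\Gamma(g)=4\langle\zeta,g\rangle_m-\|g\|_m^2.$$

**Lemma 3** *Let $\mathcal G$ be determined by $X_1,\dots,X_m$ and have size $b$. Let $\delta=\delta_m(b)$ and $y>0$. With probability at least $1-Ce^{-my^2}$,*

$$\sup_{g\in\mathcal G,\ \|g\|_m\le y}\langle\zeta,g\rangle_m\le C(\delta^{1+\xi}y^{1-\xi}+y^2),\qquad \sup_{g\in\mathcal G}\Gamma(g)\le C(\delta^2+y^2).$$

**Proof** Condition on the inputs and use the tail form of Dudley's bound (Vershynin, 2018, Theorem 8.1.6). Except with probability $Ce^{-u}$, the supremum of $\langle\zeta,g\rangle_m$ over $\|g\|_m\le r$ is at most $C(\delta^{1+\xi}r^{1-\xi}+r\sqrt{u/m})$. We may assume $my^2\ge1$. A union bound over $r=2^jy$ and $u=2^jmy^2$, for $j\ge0$, gives

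$$\langle\zeta,g\rangle_m\le C(\delta^{1+\xi}r^{1-\xi}+y^{1/2}r^{3/2}),\qquad r=\max(y,\|g\|_m),$$

for all $g\in\mathcal G$. The first claim is immediate, and the second follows from Young's inequality. ∎

**Lemma 4** *For all finitely supported $Q$ and all $\varepsilon>0$, $\log\mathcal N(\varepsilon,\mathcal F,L_4(Q))\le C\varepsilon^{-2\xi}$.*

**Proof** We use a bound and an iteration of Rudelson and Vershynin (2006, Sections 5 and 6). Let $v(\cdot)$ denote the fat-shattering dimension, which is invariant under translation. They show that a class bounded by $R$ in $L_{2p}(Q)$ has $L_p(Q)$ entropy at most $Cp^2v(c\varepsilon)\log(R/\varepsilon)$ at radius $\varepsilon<R/2$. The constants are absolute.

A class that $\varepsilon$-shatters $n$ points contains $e^{cn}$ functions that are $c\varepsilon$-separated in $L_2$ on those points. Hence $v(\varepsilon)\le C\varepsilon^{-2\xi}$ for $\mathcal F$.

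Put $p_j=2^{j+2}$ and $\varepsilon_j=8^{j/(2\xi)}\varepsilon$. The part of $\mathcal F$ in an $L_{p_{j+1}}$ ball of radius $\varepsilon_{j+1}$ is covered by $\exp(C2^{-j}\varepsilon^{-2\xi})$ balls of radius $\varepsilon_j$ in $L_{p_j}$. One ball suffices when $\varepsilon_j\ge1$. Multiplying these bounds proves the lemma. ∎

### 2.3 Related Results

Upper bounds in terms of $a(b)$ and the entropy of the convex hull appear in Mannor et al. (2003) and Blanchard et al. (2003). Barron et al. (2008) give rates for greedy algorithms under polynomial decay of $a(b)$. For norm-constrained ReLU networks, Yang and Zhou (2024) obtain the analogue of $\delta_m(b)$ up to a logarithm, and Siegel and Xu (2024) determine the sharp entropy exponents. The optimality statements in this line of work are minimax bounds. They do not say how the algorithm behaves on a particular target, or on a class of smaller entropy than the convex hull.

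The closest lower bounds concern exact least squares estimators with Gaussian noise. Chatterjee (2014) characterizes the in-sample error over a fixed convex set, and Bellec (2017) treats convex penalties. We borrow their principle that an estimator must be far from the target if no nearby function fits the data well enough. Kur and Rakhlin (2021) give out-of-sample lower bounds for every target. For a fixed class satisfying Assumption 1, their general bound is of parametric order. These results do not cover greedy iterates or the $0-1$ loss. Ardeshir et al. (2023) use an oscillating ridge function, parity, to show that minimum-norm interpolating networks are suboptimal in high dimension. Our hard targets are also oscillating ridge functions.

The set of targets on which a procedure attains a given rate is called its *maxiset*. Cohen et al. (2001) determined maxisets for thresholding, and Miller and Hohage (2021) proved converse theorems for $\ell_1$ regularization in sequence spaces.

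The averaging argument in Lemma 5 goes back to Maurey, Jones (1992) and Barron (1993). Relations between the weight and the loss of boosting iterates, in the spirit of Lemma 6, appear in Rosset et al. (2004) and Mukherjee et al. (2013).

## 3. Deterministic Properties of the Greedy Iterates

Fix a sample and put $\Delta_\tau=\hat A(\hat f^{\tau-1})-\hat A(\hat f^\tau)$.

**Lemma 5** *(i) We have $w_\tau-w_{\tau-1}\le\|\hat f^\tau-\hat f^{\tau-1}\|_m\le\sqrt{\Delta_\tau}$. Every output satisfies $\|\hat f\|_m^2\le G$.*

*(ii) Let $g=\rho\hat f^{\tau-1}+u$, where $0\le\rho\le1$, $u\in x\mathcal F$ and $0\le x\le(1-\rho)\beta$. For all $\vartheta\in[0,1]$,*

$$\Delta_\tau\ge\vartheta\big(\hat A(\hat f^{\tau-1})-\hat A(g)\big)-\vartheta^2x^2.$$

**Proof** (i) On the sample, $\hat f^\tau$ is the projection of $Y$ onto the triangle with vertices $0$, $\hat f^{\tau-1}$ and $\beta h_\tau$. Thus $\hat A(f)\ge\hat A(\hat f^\tau)+\|f-\hat f^\tau\|_m^2$ for every $f$ in the triangle. Take $f=\hat f^{\tau-1}$ and $f=0$. For $t=\infty$, use $\beta\mathcal F$ in place of the triangle. Finally,

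$$w_\tau-w_{\tau-1}=\alpha_\tau(\beta_\tau-w_{\tau-1})\le\alpha_\tau\|\beta_\tau h_\tau-\hat f^{\tau-1}\|_m,$$

because $\|h_\tau\|_m=1$ and $\|\hat f^{\tau-1}\|_m\le w_{\tau-1}$.

(ii) On the sample, $u$ is the mean of $xh$ for a random $h\in\mathcal H$. Each function $(1-\vartheta)\hat f^{\tau-1}+\vartheta(\rho\hat f^{\tau-1}+xh)$ is a permitted update. Their mean loss is at most $\hat A((1-\vartheta)\hat f^{\tau-1}+\vartheta g)+\vartheta^2x^2$. Convexity of $\hat A$ completes the proof. ∎

The next lemma shows that the algorithm cannot accumulate weight without reducing the loss.

**Lemma 6** *Let $0\le t_0<t<\infty$, $0<b\le\beta$ and $g\in b\mathcal F$. If $E=\hat A(\hat f^t)-\hat A(g)>0$, then*

$$\hat A(\hat f^{t_0})-\hat A(\hat f^t)\ge(w_t-w_{t_0})\min\big\{\sqrt{E/2},\ E/(2b)\big\}.$$

**Proof** Apply Lemma 5(ii) with $\rho=0$, $x=b$ and $\vartheta=\min(1,E/(2b^2))$. It shows that $\sqrt{\Delta_\tau}$ is at least the displayed minimum for every $\tau\le t$. Multiply by $\sqrt{\Delta_\tau}$, sum over $t_0<\tau\le t$, and use Lemma 5(i). ∎

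For classification we also need approximate normal equations. They must hold at every iterate, since the oracle is free to stop at an exceptional one.

**Lemma 7** *For every $\kappa\in(0,1)$ there is a constant $\Lambda$ with the following property. Let $b\ge1$, $\varphi\in b\mathcal F$ and $\|\varphi\|_m\le1$. Every output with $G>0$ and $w\ge\Lambda b\sqrt G$ satisfies*

$$|\langle Y-\hat f,\varphi\rangle_m|\le2\kappa\sqrt G.$$

**Proof** Choose $\mu>0$ so small that $\ell=\log(1/(2\mu))>4$ and $4/\ell+2\mu\le2\kappa^2$. Set $\Lambda=1/\mu$, $z=\kappa\sqrt G$ and $g=(1-\mu)\hat f-z\varphi$. Then $z\varphi\in\mu w\mathcal F$ and $\sqrt G\le\mu w$. We claim that

$$\hat A(\hat f)-\hat A(g)\le4G/\ell.\tag{5}$$

For $t=\infty$ this is clear, since $g\in w\mathcal F$. For finite $t$, put $S_\tau=\sum_{i=\tau}^t\sqrt{\Delta_i}$ and $v=2\mu w$. Unrolling the recursion gives $\hat f\in\rho\hat f^{\tau-1}+x_\tau\mathcal F$, where

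$$\rho=\prod_{i=\tau}^t(1-\alpha_i),\qquad x_\tau=\sum_{i=\tau}^t\alpha_i\beta_i\prod_{i<j\le t}(1-\alpha_j)\le(1-\rho)\beta.$$

By Lemma 5(i),

$$\alpha_i\beta_i=\|\hat f^i-\hat f^{i-1}+\alpha_i\hat f^{i-1}\|_m\le\sqrt{\Delta_i}+\alpha_i\sqrt G,$$

so $x_\tau\le S_\tau+\sqrt G$. Hence $g\in(1-\mu)\rho\hat f^{\tau-1}+x\mathcal F$ with $x=(1-\mu)x_\tau+\mu w$. This value satisfies both $x\le S_\tau+v$ and $x\le(1-(1-\mu)\rho)\beta$. Thus Lemma 5(ii) applies to $g$ at every step $\tau\le t$.

Let $E=\min\{\hat A(\hat f)-\hat A(g),G\}$, which we may assume is positive. The choice $\vartheta=E/(2(S_\tau+v)^2)\le1$ gives $\sqrt{\Delta_\tau}\ge E/(2(S_\tau+v))$. Also $S_\tau+v\le2(S_{\tau+1}+v)$, because $\sqrt{\Delta_\tau}\le v$. Therefore

$$\Delta_\tau\ge\frac E4\cdot\frac{S_\tau-S_{\tau+1}}{S_{\tau+1}+v}\ge\frac E4\log\frac{S_\tau+v}{S_{\tau+1}+v}.$$

Summing and using $S_1\ge w$, we obtain $G\ge E\ell/4$. In particular $E<G$, and (5) follows.

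Now $2\langle Y-\hat f,\hat f\rangle_m=G-\|\hat f\|_m^2\le G$. Expanding the square gives

$$\hat A(g)-\hat A(\hat f)\le\mu G+2z\langle Y-\hat f,\varphi\rangle_m+2\mu^2G+2z^2.$$

Together with (5), this yields

$$-\langle Y-\hat f,\varphi\rangle_m\le z+\frac{(4/\ell+2\mu)G}{2z}\le2\kappa\sqrt G.$$

The same argument applies to $-\varphi$. ∎

## 4. Rates of Convergence – a Converse for Every Target

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Fitting the Noise

Parts (a) and (b) of the next lemma say that a budget $b$ can gain about $\delta_m(b)^2$ by fitting noise. Part (c) says that this gain cannot be obtained on a small part of the sample. Part (d) transfers such statements to the population.

**Lemma 8** *Fix a function $f_*$, a $\pm1$-valued function $\chi$, and $q\ge1$. For large $m$, each statement below holds with probability at least $1-C/q$, simultaneously for all $b\le W_m$ with $m\delta^2\ge q$, where $\delta=\delta_m(b)$.*

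*(a) Some $u\in b\mathcal F$ satisfies $\langle\zeta,u\rangle_m-\|u\|_m^2\ge c_0\delta^2$.*

*(b) Every $g\in b\mathcal F-f_*$ satisfies $\Gamma(g)\le C_0\delta^2$.*

*(c) Given $\kappa>0$, every $g\in b\mathcal F-f_*$ with $\Gamma(g)\ge\kappa\delta^2$ satisfies $\hat P(|g|>\varepsilon\delta)\ge\varepsilon$, where $\varepsilon=\varepsilon(\kappa,\xi,K)>0$.*

*(d) Given $\varepsilon>0$, every $g\in b\mathcal F-f_*$ satisfies $P_X(\chi g>\varepsilon\delta/2)\ge\hat P(\chi g>\varepsilon\delta)-\varepsilon/4$.*

*The constants $c_0\le1$ and $C_0$ depend only on $\xi$ and $K$. The constant $C$ and the required size of $m$ may also depend on $\kappa$ or $\varepsilon$.*

**Proof** Consider the doubling grid of values of $b$ that starts where $m\delta^2=q$ and ends at the first value above $W_m$. At each grid point we prove the statements with failure probability $Ce^{-cm\delta^2}$. By (2), these probabilities sum to at most $C/q$. Other values of $b$ are rounded down for (a) and up for (b)–(d), which changes $\delta$ by a factor of at most $\sqrt2$.

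(a) Take $n=\lceil m\delta^2\rceil\le m$ in Assumption 2. The sum $S=\sum_i\zeta_i\psi_j(X_i)$ has variance $V\ge m/(Kn)\ge1/K$ and fourth moment at most $3V^2+4V$. Hölder's inequality gives $\mathbf E|S|\ge c\sqrt{m/n}$. Thus $\sum_j|\langle\zeta,\psi_j\rangle_m|$ has mean at least $2c'\delta$ for some $c'>0$.

One observation changes this sum by at most $4/m$. It is therefore at least $c'\delta$, except with probability $e^{-cm\delta^2}$. Set

$$u=c''\delta\sum_j\operatorname{sgn}(\langle\zeta,\psi_j\rangle_m)\,\psi_j.$$

For small $c''$, Assumption 2 and (2) give $u\in b\mathcal F$. Moreover, $\langle\zeta,u\rangle_m-\|u\|_m^2\ge c''(c'-c'')\delta^2$.

(b) Apply Lemma 3 with $y=\delta$.

(c) Consider the functions $g$ with $\hat P(|g|>\varepsilon\delta)<\varepsilon$. Write $g=g'+g''$, where $g'$ is $g$ clipped to $[-\varepsilon\delta,\varepsilon\delta]$. Both parts are $1$-Lipschitz functions of $g$, and

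$$\Gamma(g)\le4\langle\zeta,g'\rangle_m+\Gamma(g'').$$

The functions $g'$ form a class of size $b$ and have norm at most $\varepsilon\delta$. Any two of the functions $g''$ differ on at most a fraction $2\varepsilon$ of the sample. Their empirical $L_2$ distance is thus at most $(2\varepsilon)^{1/4}$ times their empirical $L_4$ distance. By Lemma 4, they form a class of size $C\varepsilon^{1/4}b$.

Both classes are determined by the inputs. Lemma 3 with $y=\varepsilon\delta$ gives

$$\Gamma(g)\le C\big(\varepsilon^{1-\xi}+\varepsilon^{\xi/(2+2\xi)}\big)\delta^2,$$

which is less than $\kappa\delta^2/2$ for small $\varepsilon$.

(d) Apply (3) to the function of $\chi g$ that rises linearly from $0$ at $0.5\varepsilon\delta$ to $1$ at $0.7\varepsilon\delta$. By (2), the expected supremum is at most $C(m^{-1/2}+\varepsilon^{-\xi}\delta)$. This is below $\varepsilon/8$ for large $m$. A further deviation of $\varepsilon/8$ has probability at most $e^{-m\varepsilon^2/32}$. The inequality $0.7\sqrt2<1$ allows for rounding. ∎

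### 4.2 The Error as a Function of the Weight

In the following theorem, $b_0$ should be thought of as a large multiple of the weight at which the approximation and estimation terms balance.

**Theorem 9** *Let $s>0$ and $D,b_0\ge1$, and suppose that $a(b)\le Db^{-s}$ for $1\le b\le b_0$. For $m\ge m_0$, with probability at least*

$$1-C\,\frac{D^2b_0^{-2s}+1/m}{\delta_m(b_0)^2},$$

*every admissible output with $w\ge b_0$ satisfies*

$$P_X\big(|\hat f-f_{\rm opt}|\ge c\,\delta_m(w)\big)\ge c,\qquad \mathbf E_X\min(|\hat f-f_{\rm opt}|,1)\le C\delta_m(w),$$

$$\|\hat f-f_{\rm opt}\|\le C\delta_m(w)+Cw(\log m)^{3/2}/\sqrt m.$$

*The constants $c,C,m_0$ depend only on $\xi,K,s$.*

**Proof** Choose $M$ so that $\lambda=8/(M+8)\le4^{-s}/2$. We may assume $b_0\ge2M$, since otherwise the probability bound is vacuous for large $C$. Define

$$U(b)=\min_{b\mathcal F}\hat A-\hat A(f_{\rm opt}),\qquad V(g)=2\|g-f_{\rm opt}\|_m^2+2|\langle\zeta,g-f_{\rm opt}\rangle_m|.$$

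For fixed $g$ we have $\mathbf EV(g)\le3\|g-f_{\rm opt}\|^2+1/m$. For every $u$,

$$\hat A(g+u)-\hat A(f_{\rm opt})\le V(g)-2\big(\langle\zeta,u\rangle_m-\|u\|_m^2\big).\tag{6}$$

Taking $u=0$ shows that $\mathbf EU(b)_+\le3a(b)^2+1/m$.

Consider an output with finite $t$. For $0<x\le w$, let $E(x)$ be the value of $\hat A(\hat f^\tau)-\hat A(f_{\rm opt})$ at the first time that $w_\tau\ge x$. This function is nonincreasing and at most $1$.

Each step adds at most $1$ to the weight. For $M\le x\le w$, the weight therefore grows by at least $x/4$ between the times defining $E(x/2)$ and $E(x)$. Apply Lemma 6 with $b=x/M\ge1$, for which its minimum equals the second term. We obtain

$$E(x/2)-E(x)\ge\frac M8\big(E(x)-U(x/M)\big),$$

which also holds trivially if the right side is not positive. Equivalently,

$$E(x)\le(1-\lambda)U(x/M)+\lambda E(x/2).\tag{7}$$

Put $x_j=2^{-j}b_0$. Let $z_j=U(x_j/M)_+$ if $x_j\ge M$, and $z_j=1$ otherwise. Iterating (7) gives

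$$E(w/2)\le E(b_0/2)\le Z:=\sum_{j\ge1}\lambda^{j-1}z_j.$$

The variable $Z$ depends only on the sample. In both cases $\mathbf Ez_j\le3D^2(M/x_j)^{2s}+1/m$, so $\mathbf EZ\le C(D^2b_0^{-2s}+1/m)$.

Fix $g_0\in(b_0/2M)\mathcal F$ with $\|g_0-f_{\rm opt}\|\le2D(2M/b_0)^s$. We use Lemma 8 with $f_*=f_{\rm opt}$ and $q=m\delta_m(b_0/2M)^2$. Write $\delta=\delta_m(w)$. Part (a) at $b=w/(2M)$, together with (6), gives $U(w/M)\le V(g_0)-c_0\delta^2/M$. Hence (7) at $x=w$ yields

$$\hat A(\hat f)-\hat A(f_{\rm opt})\le V(g_0)+Z-c_0\delta^2/(2M).$$

This also holds for $t=\infty$, where the left side is $U(w)\le U(w/M)$.

By Markov's inequality, $V(g_0)+Z\le c_0\delta_m(b_0)^2/(4M)$ with the stated probability. On this event $g=\hat f-f_{\rm opt}$ satisfies

$$\Gamma(g)=2\big(\hat A(f_{\rm opt})-\hat A(\hat f)\big)+\|g\|_m^2\ge c_0\delta^2/(2M)+\|g\|_m^2.$$

Part (c), followed by (d) for $\chi\equiv1$ and $\chi\equiv-1$, proves the lower bound. Part (b) gives $\|g\|_m^2\le C_0\delta^2$. The first upper bound then follows from (3) with $\rho=1$ and deviation $\delta$, and the second from (4). In each case we take a union bound over a doubling grid of weights. ∎

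### 4.3 Which Targets Are Learned at a Given Rate

Let $\mathcal R_m$ be the infimum of $\|\hat f-f_{\rm opt}\|$ over all admissible outputs. This is the error under oracle tuning. The usual sufficient condition for a polynomial rate turns out to be necessary.

**Corollary 10** *Fix the distribution, let $s>0$, and put $r=s/(2(s+s\xi+\xi))$. If $\mathcal R_m=O_P(m^{-r})$, then $a(b)=O(b^{-s})$. For $s>(1-\xi)/\xi$ the two conditions are equivalent.*

For half-spaces, the equivalence holds whenever $s>1/d$.

**Proof** Suppose that $b^sa(b)$ is unbounded. Since $a$ is continuous, there is a sequence $b_0\to\infty$ along which

$$D:=b_0^sa(b_0)=\max_{1\le b\le b_0}b^sa(b)\to\infty.$$

Fix a large $T$, and let $m$ be the largest integer with $\delta_m(b_0)\ge Ta(b_0)$. Since $a\le1$, we have $m\to\infty$.

By Theorem 9, with probability at least $1/2$ all admissible outputs with $w\ge b_0$ have error at least $ca(b_0)$. Outputs with $w\le b_0$ have error at least $a(b_0)$ by definition. Maximality of $m$ gives $\delta_m(b_0)\le2Ta(b_0)$. Substituting $b_0=(D/a(b_0))^{1/s}$, we find $D^{2\xi/s}\le Cm\,a(b_0)^{1/r}$. Thus $m^ra(b_0)\to\infty$, and $\mathcal R_m$ is not $O_P(m^{-r})$.

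Conversely, suppose $a(b)=O(b^{-s})$ and take $t=\infty$ and $\beta=b_0=Tm^{r/s}$. Then $\delta_m(b_0)=T^{\xi/(1+\xi)}m^{-r}$, and the failure probability in Theorem 9 is arbitrarily small for large $T$. The condition on $s$ is equivalent to $r/s-1/2<-r$. It ensures that the output is admissible and that the logarithmic term is negligible. ∎

## 5. Classification Error – the Case of Barron's Class

Let $X$ be uniform on $[0,1]^d$ and let $\mathcal H$ be the class of half-spaces, so that $\xi=d/(d+1)$. Let $N_\theta(B)$ consist of the conditional probabilities on the cube that can be written as

$$\eta(x)=\int e^{i\omega^\top x}\,\nu(d\omega),\qquad \int\|\omega\|_1^\theta\,|\nu|(d\omega)\le B,$$

for a finite complex measure $\nu$. Barron's class is the case $\theta=1$.

We use the following elementary fact. A ridge function $p(v^\top x)$ is a mixture of threshold functions, and

$$p(v^\top x)\in\big(\sup|p|+\mathrm{TV}(p)\big)\mathcal F,\tag{8}$$

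where the supremum and the total variation are taken over the range of $v^\top x$.

**Theorem 11** *Let $B>0$, $1/(d+1)<\theta\le1$, and*

$$r=\frac{\theta}{2(\theta+\xi)}=\frac{\theta(d+1)}{2\theta(d+1)+2d}.$$

*The following hold for all large $m$, with constants depending only on $d,\theta,B$.*

*(i) For a suitable $\beta$ of order $m^{r(1-\theta)/\theta}$ and any $t\ge m$, we have $\mathbf EL(\hat f)-L^*\le Cm^{-r}$ for all $\eta\in N_\theta(B)$.*

*(ii) There is an infinitely differentiable $\eta\in N_\theta(B)$, a function of the first coordinate alone, for which with probability at least $1/2$ every admissible output satisfies $L(\hat f)-L^*\ge cm^{-r}$.*

*In particular, the exact rate on Barron's class is $m^{-(d+1)/(4d+2)}$.*

**Proof of (i)** Put $k=\lceil m^{r/\theta}\rceil$. Since $\theta+\xi>1$, we have $k=o(\sqrt m)$. In the representation

$$f_{\rm opt}(x)=f_{\rm opt}(0)+2\operatorname{Re}\int(e^{i\omega^\top x}-1)\,\nu(d\omega),$$

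discard the frequencies with $\|\omega\|_1>k$. The result $g_0$ is uniformly within $4Bk^{-\theta}$ of $f_{\rm opt}$. By (8), it lies in $\beta\mathcal F$ for $\beta=Ck^{1-\theta}\ge1$. Both $\delta_m(\beta)$ and $\beta/\sqrt m$ are $O(k^{-\theta})$.

By Lemma 5(ii), an excess $E$ over $\min_{\beta\mathcal F}\hat A$ decreases by at least $E^2/(4\beta^2)$ in one step. It is therefore at most $4\beta^2/t$ after $t$ steps. For $g=\hat f-f_{\rm opt}$ we have $\|g\|_m^2=\Gamma(g)+2(\hat A(\hat f)-\hat A(f_{\rm opt}))$. Integrating the tail bound of Lemma 3 gives

$$\mathbf E\|g\|_m^2\le C\big(\delta_m(\beta)^2+1/m\big)+2\|g_0-f_{\rm opt}\|^2+8\beta^2/m\le Ck^{-2\theta}.$$

Apply (3) to $|g|/(\beta+1)$. It shows that the expected $L_1(P_X)$ norm of $g$ is at most $\mathbf E\|g\|_m+C\beta/\sqrt m$. Now use (1). ∎

For the lower bound we use a weak, rapidly oscillating signal. Small weights cannot represent its oscillations, and large weights bury them in noise. An intermediate range of weights escapes both arguments. We therefore place widely separated frequencies in different slabs, so that any given weight is intermediate for at most one slab.

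**Proof of (ii)** Keep $k$ as above. The integers $J,T\ge2$ will be chosen later, depending only on $d$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$. For $1\le j\le J$, set

$$k_j=kT^j,\qquad v_j(x)=\psi(Jx_1-j+1)\sin(2\pi Jk_jx_1),$$

and define

$$f_{\rm opt}=\gamma\sum_{j=1}^Jv_j,\qquad \gamma=c_*k^{-\theta}.$$

The Fourier transform of $v_j$ in $x_1$ has $\theta$-th absolute moment at most $C(Jk_j)^\theta$. Hence $\eta\in N_\theta(B)$ for a small constant $c_*\le1/2$. Lemma 1 applies with $K$ depending only on $d$. Also

$$m\gamma^2\le k^{2\xi},\qquad m\gamma^2\to\infty.\tag{9}$$

Let $\chi$ be the right-continuous $\pm1$-valued step function of $x_1$ that equals the sign of $f_{\rm opt}$ almost everywhere. Let $\chi_j$ equal $\chi$ on the slab $(j-1)/J\le x_1<j/J$ and vanish elsewhere. By (8), $\chi_j\in Ck_j\mathcal F$.

As $z\to0$, $P_X(|f_{\rm opt}|\le z\gamma)\to0$ uniformly in $m$. By (1), it thus suffices to prove that every admissible output satisfies

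$$P_X(\chi\hat f<0)\ge c.\tag{10}$$

On each line parallel to the first axis, a function in $\mathcal F$ is bounded by $1$ and has variation at most $2$. The primitives of $v_j$ and $\chi_j$ along such a line are bounded by $C/k_j$. Integration by parts gives $|\mathbf Ev_jf|+|\mathbf E\chi_jf|\le C/k_j$ for all $f\in\mathcal F$.

Since $k_J=o(\sqrt m)$, it follows from (3), (9) and Chebyshev's inequality that, with probability tending to one,

$$\sup_{f\in\mathcal F}\big(|\langle v_j,f\rangle_m|+|\langle\chi_j,f\rangle_m|\big)\le\frac C{k_j},\qquad |\langle\zeta,\chi_j\rangle_m|\le\gamma,\qquad \|\chi_j\|_m^2\le\frac2J\tag{11}$$

for all $j$. Here $C$ does not depend on $J$ or $T$.

We use Lemma 8 with $f_*=0$ and a constant $q$ so large that its total failure probability is at most $0.1$. Fix an admissible output, and put $\delta=\delta_m(w)$ and $R=w/\delta$. By (2) and (9),

$$R=(m\delta^2)^{1/(2\xi)}\le k(\delta/\gamma)^{1/\xi}.\tag{12}$$

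Steps 1–4 treat the case $m\delta^2\ge q$, in which $w\ge\delta$.

*Step 1: the signal contributes little gain.* Let $\kappa=c_0/16$. For large $T$,

$$|\langle f_{\rm opt},f\rangle_m|\le\kappa(\delta^2+\|f\|_m^2)\quad\text{for all }f\in w\mathcal F.\tag{13}$$

If $\gamma\le\kappa\delta$, this follows from the Cauchy–Schwarz inequality. Otherwise, (11) and (12) bound the left side by

$$\frac{C\gamma w}{kT}\le\frac CT\,\delta^2(\delta/\gamma)^{1/\xi-1}\le\frac CT\,\kappa^{1-1/\xi}\delta^2.$$

*Step 2: the output is spread out.* By (13),

$$G=2\langle Y,\hat f\rangle_m-\|\hat f\|_m^2\le\Gamma(\hat f)/2+2\kappa\delta^2.\tag{14}$$

Lemma 8(b) therefore gives $G\le C_1^2\delta^2$.

The function $u\in w\mathcal F$ of Lemma 8(a) satisfies $1-\hat A(u)\ge c_0\delta^2$, again by (13). If $G<c_0\delta^2/2$, then $t$ is finite, and Lemma 6 with $t_0=0$, $b=w$ and $g=u$ gives

$$G\ge\min\{\sqrt{c_0}\,w\delta/2,\ c_0\delta^2/4\}=c_0\delta^2/4.$$

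So $G\ge c_0\delta^2/4$ in all cases, and (14) gives $\Gamma(\hat f)\ge c_0\delta^2/4$. Lemmas 8(c) and 5(i) now yield

$$\hat{\mathbf E}|\hat f|\ge c_1\delta,\qquad \|\hat f\|_m\le\sqrt G\le C_1\delta.\tag{15}$$

The constants $c_1$ and $C_1$ do not depend on $J$ or $T$.

*Step 3: the output is nearly uncorrelated with $\chi$.* We bound $|\langle\hat f,\chi_j\rangle_m|$ in three cases.

- If $R\le k_j/\sqrt T$, then (11) gives the bound $Cw/k_j\le C\delta/\sqrt T$.
- If $R\ge k_j\sqrt T$, then $w\ge\sqrt T\,k_j\sqrt G/C_1$. For any prescribed $\kappa'\in(0,1)$ and large $T$, Lemma 7 gives $|\langle Y-\hat f,\chi_j\rangle_m|\le2\kappa'C_1\delta$. By (11) and (12), $|\langle Y,\chi_j\rangle_m|\le2\gamma\le2T^{-\xi}\delta$. The resulting bound is $(2\kappa'C_1+2T^{-\xi})\delta$.
- At most one index $j$ falls in neither case. For this index, (11) and (15) give the bound $C_1\delta\sqrt{2/J}$.

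Choose $J$ so that the last bound is at most $c_1\delta/4$. Then choose $\kappa'$ and $T$ so that each of the others is at most $c_1\delta/(4J)$. Summing over $j$ gives $\langle\hat f,\chi\rangle_m\le c_1\delta/2$.

*Step 4: many signs are wrong.* By Step 3 and (15),

$$\hat{\mathbf E}(-\chi\hat f)_+=\tfrac12\big(\hat{\mathbf E}|\hat f|-\langle\hat f,\chi\rangle_m\big)\ge c_1\delta/4.$$

The Cauchy–Schwarz inequality and (15) imply

$$\hat P(-\chi\hat f>c_1\delta/8)\ge\big(c_1/(8C_1)\big)^2.$$

Lemma 8(d), applied to $-\chi$ with a small constant $\varepsilon$, proves (10).

*Step 5: small weights.* Suppose now that $m\delta^2<q$, so that $w\le C/\sqrt m$ by (2). The binomial distribution of the label sum has atoms of size $O(m^{-1/2})$. Hence $\bar y=|\hat{\mathbf E}Y|\ge c/\sqrt m$ with probability at least $0.9$.

Constant functions of modulus at most $\beta$ are available both at the first step and when $t=\infty$. Thus $w>0$ and $G\ge\bar y\min(w,\bar y)$. The function $g=\hat f/w\in\mathcal F$ satisfies

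$$\langle Y,g\rangle_m\ge G/(2w)\ge c/\sqrt m.$$

By (9) and (11), $|\langle f_{\rm opt},g\rangle_m|\le C\gamma/k=o(m^{-1/2})$. It follows that $\langle\zeta,g\rangle_m\ge c/\sqrt m$.

On the other hand, Dudley's bound gives

$$\mathbf E\sup\{\langle\zeta,f\rangle_m:f\in\mathcal F,\ \|f\|_m\le y\}\le Cy^{1-\xi}/\sqrt m.$$

For a small constant $y$, Markov's inequality shows that with probability at least $0.9$ every such $g$ has $\|g\|_m>y$. Then $\hat{\mathbf E}|g|\ge y^2$. By (3), with probability tending to one, all these functions also satisfy $\mathbf E_X|g|\ge y^2/2$. Since $|\mathbf E_X\chi g|\le C/k\to0$ and $|g|\le1$,

$$P_X(\chi g<0)\ge\mathbf E_X(-\chi g)_+\ge y^2/5.$$

This is (10). None of the events used depends on the output, and their failure probabilities sum to at most $0.3+o(1)$. ∎

For comparison, a standard thresholding rule comes arbitrarily close to the exponent in Yang's lower bound. The calculation is given in the appendix.

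**Lemma 12** *For $0<\theta'<\theta\le1$, there is a classifier whose expected excess error is $O\big((\log m/m)^{(d+2\theta')/(4d+4\theta')}\big)$ uniformly over $N_\theta(B)$.*

The inequality $(d+2\theta)/(4d+4\theta)>r$ reduces to $d>\theta(d-1)$, which always holds. The greedy algorithm is therefore polynomially suboptimal in every case of Theorem 11. For $\theta=1$ and $d=1$ the two exponents are $1/3$ and $3/8$. For $\theta=1/2$ and $d\to\infty$ they tend to $1/6$ and $1/4$.

## 6. Discussion

The estimation term in the analysis of regularized greedy boosting is an error that the algorithm actually incurs. Beyond the balance point, its order depends on $\beta$ and $t$ only through the weight of the output. This is why tuning does not help on Barron's class. A single wave of high frequency is easy to estimate in a Fourier basis, but representing it by half-spaces requires enough weight to fit noise in every direction.

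Our results have several limits. They concern the squared loss, exact greedy steps and admissible weights, and the constants depend on the dimension. The hard distribution in Theorem 11 varies with $m$, as is usual for worst-case bounds, whereas Corollary 10 concerns a fixed distribution.

We do not know a counterpart of Corollary 10 for the $0-1$ loss. It also remains open whether the exponent of Theorem 11 is exact for the logistic and exponential losses. Lemmas 5 and 7 use the geometry of projections and would need to be replaced.

## Appendix A

**Proof of Lemma 1** Half-spaces cut $O(n^d)$ subsets from $n$ points. For a set system with this growth, the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14) allows at most $C\varepsilon^{-d}$ sets whose pairwise symmetric differences have measure at least $\varepsilon$. For $d=1$ this is immediate. Thus $\mathcal N(\varepsilon,\mathcal H,L_2(Q))\le C\varepsilon^{-V}$ for $\varepsilon\le1$, with $V=2d$. By van der Vaart and Wellner (1996, Theorem 2.6.9), the convex hull has entropy at most $K\varepsilon^{-2V/(V+2)}$. This is Assumption 1.

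For Assumption 2, divide the given cube into $k^d$ equal cubes, where $k=\lceil n^{1/d}\rceil$. Place a rescaled copy $\psi_j$ of a fixed smooth bump of height one in $n$ of them. Since $\mathbf E(\zeta^2\mid X)=4\eta(1-\eta)$, the variance condition holds.

It remains to bound the weight of $u=\sum_j\pm\psi_j$. We use the Radon transform argument behind the Sobolev embedding of Mao et al. (2024). Fourier inversion in polar coordinates gives

$$u(x)=\int_{S^{d-1}}u_v(v^\top x)\,dv,\qquad u_v(z)=\frac12\int_{\mathbb R}|\rho|^{d-1}\tilde u(\rho v)e^{2\pi i\rho z}\,d\rho.$$

Each $u_v$ is real. On a bounded interval, its supremum and variation are at most $C\|u_v\|_{H^1(\mathbb R)}$. By Plancherel's identity and the Cauchy–Schwarz inequality,

$$\int\|u_v\|_{H^1}^2\,dv\le C\int(1+|\omega|)^{d+1}|\tilde u(\omega)|^2\,d\omega\le C\|u\|_{L_2}\|u\|_{H^{d+1}}\le Ck^{d+1}.$$

Now (8) gives $u\in Ck^{(d+1)/2}\mathcal F\subseteq Kn^{1/(2\xi)}\mathcal F$. ∎

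**Proof of Lemma 12** The $n$-th cosine coefficient of $e^{i\omega z}$ on $[0,1]$ has modulus at most $C\min\{1,|\omega|/|\omega^2-\pi^2n^2|\}$. Take products over the coordinates and weight the nonconstant coefficients of $e^{i\omega^\top x}$ by $(1+\|n\|_\infty)^{\theta'}$. The sum of their moduli is at most $C\|\omega\|_1$ for $\|\omega\|_1\le1$, and at most $C\|\omega\|_1^{\theta'}\log^d(2+\|\omega\|_1)$ otherwise. Both bounds are $O(\|\omega\|_1^\theta)$. The cosine coefficients $a_n$ of $f_{\rm opt}$ therefore satisfy

$$\sum_n(1+\|n\|_\infty)^{\theta'}|a_n|\le C.$$

Estimate the coefficients with $\|n\|_\infty\le m^{1/\theta'}$ by sample means. By Hoeffding's inequality, with probability at least $1-1/m$ all errors are at most $\lambda=C\sqrt{\log m/m}$. Keep the estimates whose modulus exceeds $2\lambda$. On this event, for every $N\ge1$ the squared $L_2$ error is at most

$$C\sum_n\min(a_n^2,\lambda^2)+Cm^{-2}\le C\big(N^d\lambda^2+\lambda N^{-\theta'}\big).$$

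Take $N=\lambda^{-1/(d+\theta')}$ and apply (1). ∎
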